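# Subset recovery by the Lasso with arbitrary measurements: A sharp limit on statistical efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gaussian measurements, the Lasso recovers the signed support of a $k$-sparse vector in $\mathbb R^p$ once the number of observations exceeds $2k\log(p-k)$. Omidiran and Wainwright showed that suitably sparsified matrices do equally well. We ask whether any matrix does better. Our main result is that for $p\ge k\log^2k$, every measurement matrix needs at least $(2-o(1))k\log k$ rows. No assumption is made on the matrix, the signal strength or the regularization parameter, and the bound holds even without noise. When $\log k\sim\log p$, the Gaussian and sparsified ensembles are therefore optimal among all matrices, including the leading constant, and the Gaussian ensemble has the optimal error exponent. For $k=p^\zeta$ they are within a factor $1/\zeta$ of optimal among all matrices, and exactly optimal among incoherent, well-conditioned ones.

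## 1 Introduction

The Lasso is the standard polynomial-time method for locating the non-zero entries of a sparse vector from linear measurements. Whether it finds them exactly is governed by the irrepresentable condition [10, 20]. For the standard Gaussian ensemble, Wainwright [17] showed that success has a sharp threshold at $n=2k\log(p-k)$; see also [9]. Sample sizes of order $k\log p$ suffice for incoherent tight frames and random signals [5]. Omidiran and Wainwright [12] treated the matter as one of experimental design. They proved that the Gaussian sample size still suffices when all but a vanishing fraction of the matrix entries are set to zero.

These results use the Gaussian ensemble as the standard of statistical efficiency, without showing that it is the right standard. Information theory cannot settle this. At high signal-to-noise ratio, exhaustive search needs far fewer than $k\log p$ observations [6, 18]. Lower bounds specific to the Lasso have concerned particular ensembles [17] or designs constructed to be hard [11]. Stallrich et al. [14] posed the problem of maximizing the probability of sign recovery over designs, and studied it through idealized correlation matrices and numerical search. We know of no published bound of order $k\log k$ that applies to every matrix.

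This paper proves such a bound, with the sharp constant. The matrix may be dense or sparse, its columns may have very different lengths, and they may be nearly dependent at many scales. The proof must rule out an advantage from each of these features.

The closest precedent is in group testing, where lower bounds for all designs come from finding many disjoint local obstructions [2, 4, 8]. We borrow that plan, and the reduction to nearly linear sparsity from [8]. Our obstructions are different, and originate in the dimension count behind the Welch bound [19].

Section 2 states the results. Sections 3 and 4 prove them, with some technical lemmas deferred to the appendices.

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_l$ for a coordinate vector, $X_l$ for a column of $X$, and $X_S$ for the columns indexed by $S$. For $X_l\neq0$ we put $x_l=X_l/\|X_l\|$. Logarithms are natural.

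## 2 Problem set-up and main results

### 2.1 Problem formulation

Let $\beta^*\in\mathbb R^p$ have at most $k$ non-zero entries, with support $S$ and signs $s\in\{\pm1\}^S$. We observe $Y=X\beta^*+W$, where $X\in\mathbb R^{n\times p}$. The noise $W$ is independent of $X$ and has a symmetric distribution; $W=0$ is allowed. The Lasso is
$$\widehat\beta\in\arg\min_\beta\Big\{\tfrac1{2n}\|Y-X\beta\|^2+\rho\|\beta\|_1\Big\}.$$
We say that it *succeeds* if for some $\rho>0$ the solution is unique and has signed support $(S,s)$. Thus $\rho$ may be chosen by an oracle.

When $X_S$ has full column rank, define
$$a_m=a_m(S):=(X_S^{\top}X_S)^{-1}X_S^{\top}X_m .$$
Call $(S,s)$ *admissible* if $X_S$ has full column rank and $|\langle a_m,s\rangle|\le1$ for every $m$. This is the weak irrepresentable condition. If it fails, the Lasso succeeds with probability at most $1/2$, whatever the magnitudes of the coefficients (Appendix B). If it holds strictly for $m\notin S$, the Lasso succeeds once the noise is small enough [10, 17].

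We measure a design by
$$\mathrm{err}_k(X):=\max_{k'\le k}\ \mathbb P[(S,s)\text{ is not admissible}],$$
where $(S,s)$ is uniform among signed supports of size $k'$. This is one minus the lowest point, up to sparsity $k$, of the irrepresentability curve of [15]. If $X$ is random, it is independent of $(S,s)$ and the probability includes its randomness. By averaging, there is a fixed $\beta^*$, with arbitrarily large non-zero entries, on which the Lasso fails with probability at least $\mathrm{err}_k(X)/2$.

### 2.2 Statement of main results

**Theorem 1.** *Let $X$ be any deterministic or random $n\times p$ matrix.*

*(a) For every $\epsilon\in(0,1)$ there are $\delta>0$ and $k_0$, depending only on $\epsilon$, such that if $k\ge k_0$, $p\ge k\log^2k$ and*
$$n\le(2-\epsilon)\,k\log k,$$
*then $\mathrm{err}_k(X)\ge\delta$.*

*(b) If $k\to\infty$, $p\ge k\log^3k$ and $n/(2k\log k)\to\theta\in[1,\infty)$, then $\mathrm{err}_k(X)\ge k^{1-\theta-o(1)}$.*

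Under coherence and conditioning hypotheses of the usual kind, $\log k$ can be replaced by $\log p$.

**Theorem 2.** *Fix $\epsilon\in(0,1)$ and $\lambda>0$. Let $k\to\infty$ with $k\le p/\log^6p$ and $n\le(2-\epsilon)k\log p$. Suppose that $\|X_j\|\le1$ for all $j$ and that $\max_{i\ne j}|\langle X_i,X_j\rangle|=o(\log^{-3}p)$. Then, for a uniform signed support of size $k$,*
$$\mathbb P\big[(S,s)\text{ is admissible and }X_S^{\top}X_S\succeq\lambda\,\mathrm{Id}\big]\to0 .$$

**Remarks:**

(a) For a standard Gaussian matrix and $m\notin S$, the variable $\langle a_m,s\rangle$ is centered Gaussian given $X_S$, with variance distributed as $k'/\chi^2_{n-k'+1}$. For $n\asymp k\log p$ and $k\geq p^{\Omega(1)}$, a union bound gives
$$\mathrm{err}_k\le p\exp\big(-(1-o(1))\,n/(2k)\big).$$
Hence both parts of Theorem 1 are sharp when $\log k\sim\log p$. In that regime the best sample size over all matrices is $(2+o(1))k\log p$, the value attained by the sparsified ensembles of [12].

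(b) For $k=p^\zeta$ with $0<\zeta<1$, the best sample size lies asymptotically between $2\zeta k\log p$ and $2k\log p$. Theorem 2 shows that an improvement on the upper value would require coherent columns or ill-conditioned submatrices.

(c) Since $X$ is arbitrary, Theorem 1 also covers the Lasso with positive penalty weights or a row preconditioner, provided these are chosen without looking at $Y$.

(d) One cannot replace $\log k$ by $\log p$ in Theorem 1 without some restriction. The following design does not pay for $p$ at all.

**Proposition 1.** *For all $p\ge k$ and every even $n$, there is a matrix with at most two non-zero entries per column and $\mathrm{err}_k(X)\le k^2/n$.*

*Proof.* Divide the columns as evenly as possible among $n/2$ orthogonal coordinate planes. Within each plane use pairwise non-parallel unit vectors. Two support indices share a plane with probability at most $k^2/n$. Otherwise $X_S$ is orthonormal and $|\langle a_m,s\rangle|<1$ for all $m\notin S$. ∎

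## 3 Proof of Theorem 1

### 3.1 High-level overview of proof

Part (b) follows from part (a). Fix $b>0$ and form a block-diagonal matrix from $M=\lceil k^{\theta-1+b}\rceil$ copies of $X$. Let $K=\lfloor(1-b')Mk\rfloor$, where $b'>0$ satisfies $(1-b')(\theta+b)>\theta$. Part (a) applies to this matrix at sparsity $K$. A uniform support of size at most $K$ puts at most $k$ indices in each block with probability $1-o(1)$. It is admissible if each block is. Hence $M\,\mathrm{err}_k(X)$ is bounded away from zero, and we let $b\to0$.

Suppose now that part (a) is false. Then there is a sequence of instances with $k\to\infty$ and $\mathrm{err}_k(X)\to0$. Put $L=\log k$. By adding zero rows and keeping a uniformly random subset of the columns, we may assume that
$$n=\lfloor(2-\epsilon)kL\rfloor,\qquad p=\lceil kL^2\rceil .$$
Fix $\eta>0$ sufficiently small in terms of $\epsilon$. Constants in $O(\eta)$ are absolute. Other constants may depend on $\eta$ and $\epsilon$.

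To *sample at density* $\pi$ is to put each index in $S$ independently with probability $\pi$, with independent uniform signs. Let $\mathrm{err}(\pi)$ be the probability that the result is not admissible. Let $\overline{\mathrm{err}}(\pi)$ be the average of $\mathrm{err}$ over $[(1-\eta)\pi,\pi]$. Our assumption gives $\mathrm{err}(\pi)\to0$ uniformly for $\pi p\le(1-\eta)k$.

Call $S$ *good* if at most a fraction $\delta_k$ of its sign vectors are not admissible. Here $\delta_k\to0$ slowly enough that, at each density used below with $\mathrm{err}\to0$, the sample is good with probability $1-o(1)$. The next lemma is proved in Appendix A.

**Lemma 1.** *If $S$ is good, then for all $m$ and all $g\in\mathbb R^S$,*
$$\|a_m\|_\infty\le1,\qquad\|a_m\|\le2,\qquad|\langle a_m,g\rangle|\le2\|g\|_\infty+o(1)\|g\| .$$

For a non-zero column $X_l$, define
$$H_{ml}:=\langle X_m,X_l\rangle/\|X_l\|^2 .$$
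A set $I$ of non-zero columns is *$\pi$-regular* if
$$\pi|I|\ge(1-O(\eta))k,\qquad\text{and}\qquad \|He_l\|_\infty\le1,\quad\|He_l\|^2\le C/\pi\quad\text{for all }l\in I.\tag{1}$$

The contradiction comes from three lemmas.

**Lemma 2 (Regular columns).** *Let $\pi=(1-2\eta)k/p$. There is a deterministic matrix with $n$ rows and at most $p$ columns that has a $\pi$-regular set and satisfies*
$$\mathrm{err}(\pi)+\mathrm{err}(\pi L^{-12})+\overline{\mathrm{err}}(\pi)\to0 .$$

**Lemma 3 (Removal of correlated columns).** *There are a deterministic matrix with $n$ rows and $O(kL^{1.1})$ columns, a density $\pi\asymp L^{-1.1}$, and a $\pi$-regular set $I$, such that $\overline{\mathrm{err}}(\pi)\to0$ and $|H_{ml}|\le\eta/2$ for all $l\in I$ and $m\ne l$.*

**Lemma 4 (Tilting).** *No sequence of matrices has the properties in Lemma 3.*

The constant $2$ arises in Lemma 4. Since the columns lie in $\mathbb R^n$, many of them are combinations of the others with coefficients of squared norm about $n/|I|$. Biasing the support and signs toward these coefficients pushes $\langle a_j,s\rangle$ above $1$. The likelihood ratio of this bias is at most about $e^{n/2k}$. We show that nearly $k$ such biases are almost independent, so one of them occurs by chance when $e^{n/2k}\ll k$.

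### 3.2 Proof of Lemma 2

Sample $S_0$ at density $\pi_0=\eta k/p$. The new matrix consists of the columns outside $S_0$, projected onto the orthogonal complement of $\mathrm{span}(X_{S_0})$. Its vector $a_m(S)$ is the restriction to $S$ of the original $a_m(S_0\cup S)$.

If $(s_0,s)$ and $(-s_0,s)$ are both admissible for the original matrix, then by averaging $s$ is admissible for the new one. So the three error terms have expectation $o(1)$.

For $l\notin S_0$, the new $H_{ml}$ is coordinate $l$ of the original $a_m(S_0\cup\{l\})$. For any $F\ge0$,
$$\mathbb E\sum_{l\notin S_0}F(l,S_0\cup\{l\})\le\pi_0^{-1}\,\mathbb E\sum_{l\in S_0}F(l,S_0).$$
Let $I_0$ be the set of $l\notin S_0$ for which $S_0\cup\{l\}$ is good. This inequality and Lemma 1 give
$$\mathbb E\big[p-|S_0|-|I_0|\big]=o(p),\qquad\mathbb E\sum_{l\in I_0}\|He_l\|^2\le4p/\pi_0 .$$
Also $\|He_l\|_\infty\le1$ for $l\in I_0$. Use Markov's inequality to fix $(X,S_0)$, and delete from $I_0$ the $\lceil\eta p\rceil$ indices with the largest $\|He_l\|$. ∎

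### 3.3 Proof of Lemma 3

We work with the matrix of Lemma 2, so $\pi\asymp L^{-2}$. Put $h=\eta/2$, $r=\lceil L^{3/4}\rceil$ and $R=3r$.

For $c$ supported on $I$, let $y(c)=\sum_lc_lX_l/\|X_l\|^2$. Then $X^{\top}y(c)=Hc$, and we call the entries of $Hc$ the *values* of $c$.

Suppose $T\subseteq I$ and $X_T$ has full rank. Let $B_Tc$ be the vector supported on $T$ for which $y(B_Tc)$ is the projection of $y(c)$ onto $\mathrm{span}(X_T)$. It has the same values on $T$ as $c$. In particular $e_l-B_Te_l$ has value $0$ on $T$, and its value at $l$ is
$$\varphi_l(T):=\mathrm{dist}(x_l,\mathrm{span}\,X_T)^2\in[0,1].$$

**Step 1: Obstructions.** Fix a constant $C_0$. For $T\subseteq S$, a *witness* is a vector $v=X^{\top}y$, with $y\in\mathrm{span}(X_S)$, such that
$$\|v_T\|_\infty\le1,\qquad\|v_{S\setminus T}\|_\infty\le\tfrac12,\qquad\|v_{S\setminus T}\|\le C_0,\qquad\|v\|_\infty>1 .$$
A set $T$ with $|T|\le R$ is an *obstruction* if, conditionally on $T\subseteq S$, with probability at least $1/C_0$ either $X_S$ is rank deficient or a witness exists.

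*Claim: at either density $\pi'\in\{\pi,\pi L^{-12}\}$, there are fewer than $\sqrt k$ disjoint obstructions.*

Suppose $T_1,\dots,T_J$ are disjoint obstructions with $J\ge\sqrt k$. Given $S$ of full rank with a witness $v$ for $T_t$, we may assume that $v_m=\langle a_m,v_S\rangle>1$ for some $m$. Prescribe on $T_t$ the signs of $a_m$. For all other $S$, prescribe positive signs. Let $A_t$ be the event that $T_t\subseteq S$ and that $s$ has the prescribed signs there.

The prescriptions depend only on $S$. Hence the $A_t$ are pairwise independent, with $\mathbb P[A_t]\ge(\pi'/2)^R=k^{-o(1)}$. By (A1) in Appendix A, applied to the signs on $S\setminus T_t$, we have $\mathbb P[\text{not admissible}\mid A_t]\ge c_0$ for a constant $c_0>0$.

The variable $\Xi=\sum_t\mathbf 1_{A_t}/\mathbb P[A_t]$ satisfies $\mathbb E\,\Xi^2\le2J^2$ and $\mathbb E[\Xi;\text{not admissible}]\ge c_0J$. Cauchy–Schwarz gives $\mathrm{err}(\pi')\ge c_0^2/2$, a contradiction.

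**Step 2: Rules for small sets.** After deleting at most $R\sqrt k$ indices from $I$, every $T\subseteq I$ with $|T|\le R$ satisfies the following rule.

> **(P1)** $X_T$ has full rank. If $c$ is supported on $T$, $\|c\|_1\le L^5$, and the values of $c$ on $T$ lie in $[-1,1]$, then all its values lie in $[-1,1]$.

Indeed, at density $\pi L^{-12}$, (1) gives $\mathbb E\|(Hc)_{S\setminus T}\|^2=O(L^{-2})$. So a set violating (P1) is an obstruction, and we delete a maximal disjoint family of such sets.

We will twice use the following operation, which we call *switching*. Let $i\in T$. Suppose that along a line segment of vectors $c$ the value at $i$ stays equal to $\varsigma\in\{\pm1\}$, while $\varsigma c_i$ starts non-negative and ends negative. Stop where $\varsigma c_i=-t$, with $t>0$ arbitrarily small, and add $\varsigma t(e_i-B_{T\setminus i}e_i)$. The new vector has coefficient $0$ at $i$, unchanged values on $T\setminus i$, and a value of modulus $1+t\varphi_i(T\setminus i)>1$ at $i$. Everything else moves by an arbitrarily small amount.

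Switching on the segment from $\varsigma e_i$ to $c$ shows that (P1) implies a second rule.

> **(P2)** If $c$ is as in (P1), with $\|c\|_1\le L^4$, and has value $\varsigma=\pm1$ at $i\in T$, then $\varsigma c_i\ge0$.

These rules bound the projection coefficients:
$$\|B_Te_l\|_\infty<16R\qquad\text{for all }|T|<R\text{ and }l\in I.\tag{2}$$
To prove this, let $l\notin T$, write $w=B_Te_l$, and suppose that $b=\|w\|_\infty\ge16R$. Take any $i$ with $|w_i|\ge b/(4R)$, and consider $e_i+(2/w_i)(e_l-w)$. This vector has $\ell_1$-norm at most $10R^2$ and values in $[-1,1]$ on $T$. At $i$ it has value $1$ and coefficient $-1$.

By (P2), its value $H_{li}+2\varphi_l(T)/w_i$ at $l$ must exceed $1$ in modulus. This forces $H_{li}\,\mathrm{sign}(w_i)>1/2$. Summing over $i\in T$ gives
$$1\ge1-\varphi_l(T)=\sum_iH_{li}w_i\ge b/2-b/4,$$
a contradiction.

**Step 3: Correlated groups have small coefficients.** A *group* is a set $T\subseteq I$ of size $r$ for which some $m\notin T$ has $|H_{mi}|>h$ for all $i\in T$. Take a maximal disjoint family of groups. In Steps 3–5 we show that it covers at most $\eta p$ indices. Suppose that it covers more.

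For a group $T$, let $\varsigma_i=\mathrm{sign}(H_{mi})$. Let $c$ minimize
$$\tfrac12\|y(c)\|^2-\sum_{i\in T}\varsigma_ic_i/\|X_i\|^2$$
over vectors supported on $T$ with $\varsigma_ic_i\ge0$. The optimality conditions give $\varsigma_i(Hc)_i\ge1$ on $T$, with equality on the support of $c$.

We have $(Hc)_m\ge h\|c\|_1$. Applying (P1) to $c\cdot\min\{1,2/(h\|c\|_1)\}$, on its support, gives $\|c\|_1\le1/h$. By (P1) again, $V:=Hc$ has $\|V\|_\infty\le1$, and so $V_i=\varsigma_i$ on $T$.

Put $\Delta_i=|c_i|+1/r$. Then $\sum_{i\in T}\Delta_i\le2/h$, so at least half of the indices $j\in T$ satisfy
$$\Delta_j\le4/(hr).\tag{3}$$
Let $\mathcal C$ be the set of all such indices over the family, ordered by non-decreasing column norm. Then $|\mathcal C|\ge\eta p/2$.

We next represent these columns mostly by earlier ones, using the determinant argument for online leverage scores [7]. Let $\tau=L^{-20}$ and $v_l=y(e_l)$. On the span of the $v_l$, $l\in\mathcal C$, define
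$$A_j=\sum_{l\in\mathcal C}(\tau+\mathbf 1_{l<j})v_lv_l^{\top},\qquad z_j=v_j^{\top}A_j^{-1}v_j .$$
Telescoping determinants gives $\sum_j\log(1+z_j)\le n\log(1+1/\tau)$. Thus half of the $j\in\mathcal C$ have $z_j=O(\pi L\log L)$.

For such a $j$, put $\alpha_l=(\tau+\mathbf 1_{l<j})v_l^{\top}A_j^{-1}v_j$ for $l\in\mathcal C$. Since $\sum_l\alpha_l^2/(\tau+\mathbf 1_{l<j})=z_j$, we get
$$y(\alpha)=y(e_j),\qquad\|\alpha\|^2\le\pi L^{1.1},\qquad\sum_{l\ge j}\alpha_l^2\le L^{-20}.\tag{4}$$
These indices $j$ meet more than $\sqrt k$ groups. By Step 1, it suffices to show that a group $T$ containing such a $j$ contains an obstruction at density $\pi$.

**Step 4: Some constraint is sensitive to distant columns.** Define
$$N=T\cup\Big\{m:\sum_{i\in T}\Delta_i|H_{mi}|>\tfrac1{20}\Big\}.$$
By (1) and (4), $|N|=O(1/\pi)$ and $\|\alpha_N\|_1=O(L^{0.55})$. Let $\bar\alpha=\alpha-\alpha_N$, and write $g^\perp=g-B_Tg$. Consider the linear functionals
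$$f_i(g)=\frac{(B_Tg)_i}{\Delta_i}\quad(i\in T),\qquad f_m(g)=\frac{(Hg^\perp)_m}{1-|V_m|}\quad(|V_m|<1).$$
For $l\in I\setminus N$ we have $|V_l|\le1/20$, so (P1) and (P2) apply to both vectors $c\pm\frac12e_l^\perp$. They give
$$|f(e_l)|\le2\ \text{ for each functional }f,\qquad(He_l^\perp)_m=0\ \text{ whenever }|V_m|=1 .\tag{5}$$
We claim that
$$F:=\max_f|f(\bar\alpha)|\ge\frac1{4\Delta_j}.\tag{6}$$

Let $N^-=\{l\in(N\cap\mathcal C)\setminus T:l<j\}$. For $P\subseteq N^-$ with $|P|\le r$, put $b_l(P)=(B_{T\cup P}e_l)_j$. For $l\in P$ we have $\|X_l\|\le\|X_j\|$, and hence
$$\varphi_l(T\cup P\setminus l)\le1-H_{lj}H_{jl}\le1-H_{lj}^2\le2(1-|H_{lj}|).$$
Therefore, for any choice of signs, the vector
$$e_j+\tfrac12\sum_{l\in P}\pm\,(e_l-B_{T\cup P\setminus l}\,e_l)$$
has values in $[-1,1]$ on $T\cup P$ and value $1$ at $j$. Its $\ell_1$-norm is at most $L^4$ by (2). So (P2) gives $\sum_{l\in P}|b_l(P\setminus l)|\le2$.

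Now include each $l\in N^-$ in $P$ independently with probability $\min\{1,20|\alpha_l|\}$. Since $b_l(P)=0$ for $l\in P$, taking expectations yields
$$\mathbb E\Big[\mathbf 1_{|P|<r}\sum_{l\in N^-}|\alpha_l|\,|b_l(P)|\Big]\le\tfrac1{10}.$$
As $\mathbb E|P|=o(r)$, we can fix $P$ with $|P|<r$ for which the inner sum is at most $1/4$.

The indices $l\ge j$ in $N$ contribute $o(1)$ to $\sum_{l\in N}\alpha_lb_l(P)$, by (2) and (4). The indices $l<j$ in $T$ contribute zero. Since $B_{T\cup P}\alpha=e_j$, we conclude that $(B_{T\cup P}\bar\alpha)_j\ge2/3$.

Suppose that (6) fails. Then all values of $c-4\varsigma_j\Delta_j\bar\alpha^\perp$ lie in $[-1,1]$. Its projection
$$c'=c-4\varsigma_j\Delta_j(B_{T\cup P}\bar\alpha-B_T\bar\alpha)$$
has the same values on $T\cup P$. Since $y(\bar\alpha)=y(e_j-\alpha_N)$, (2) gives $\|c'\|_1\le L^4$. But
$$\varsigma_jc'_j\le\Delta_j-\tfrac83\Delta_j+4\Delta_j^2F<0,$$
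contradicting (P2). This proves (6).

**Step 5: Sampling produces a witness.** Let $f^*$ attain the maximum in (6). Put $T'=T\setminus i$ if $f^*=f_i$ for some $i\in T$, and $T'=T$ otherwise. Given $T'\subseteq S$, the event $S\cap N=T'$ has probability bounded below, because $|N|=O(1/\pi)$. Condition on this event.

Let $g=\bar\alpha_S/\pi$, so that $\mathbb Eg=\bar\alpha$. Let $t=\pm2/F$, so that $|t|=O(L^{-3/4})$ by (3) and (6). By (4) and (5), uniformly over the functionals,
$$\mathrm{var}\,f(tg)\le4t^2\|\alpha\|^2/\pi=o(1).\tag{7}$$
In particular $|f^*(tg)|>1$ with probability $1-o(1)$.

We bound the values of $c+tg^\perp$ on $S\setminus N$ by writing
$$c+tg^\perp=(c-tB_T\bar\alpha)-tB_T(g-\bar\alpha)+tg .$$

- The first term has coefficients of modulus at most $3\Delta_i$. Its values outside $N$ have modulus at most $3/20$. By (1), their norm on $S\setminus N$ has bounded second moment.
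- By (7), coefficient $i$ of the second term has root mean square $o(\Delta_i)$. By (1) and Cauchy–Schwarz, its values on $S\setminus N$ have expected norm $o(1)$.
- For the third term, $H\bar\alpha=He_j-H\alpha_N$ has squared norm $O(L^{1.1}/\pi)$. Separating the diagonal of $H$, and using independence and (1), gives
$$\mathbb E\|(Hg)_{S\setminus N}\|^2=O\big(\|\bar\alpha\|^2/\pi+\pi\|H\bar\alpha\|^2\big)=O(L^{1.1}).$$
After multiplication by $t^2$, this is $o(1)$.

So with probability at least $1/2$ we have $|f^*(tg)|>1$ and, for both signs of $t$, the values on $S\setminus N$ have bounded norm and modulus at most $1/4$.

If $f^*=f_m$ with $m\notin T$, one sign of $t$ makes the value at $m$ exceed $1$ in modulus, which gives a witness. If $f^*=f_i$ with $i\in T$, one sign of $t$ gives the coefficient at $i$ the sign $-\varsigma_i$. Switching on the segment from $c$ then gives a witness for $T\setminus i$. In both cases $T'$ is an obstruction, as required.

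**Step 6: Conclusion.** Delete the groups of the family from $I$. Now each $m$ has fewer than $r$ indices $l\in I\setminus m$ with $|H_{ml}|>h$.

Keep each column independently with probability $L^{-0.9}$, and multiply the density by $L^{0.9}$. The law of $S$ is unchanged and there are fewer constraints, so the expectation of $\overline{\mathrm{err}}$ does not increase.

The expected number of surviving pairs $m\neq l$, $l\in I$, with $|H_{ml}|>h$ is at most $rpL^{-1.8}=o(pL^{-0.9})$. We delete the index $l$ of each such pair from $I$. Each surviving $\|He_l\|^2$ has expectation $O(L^{1.1})$. Markov's inequality, and the deletion of a further fraction $\eta$ of $I$, complete the proof. ∎

### 3.4 Proof of Lemma 4

Put $\nu=\eta^2$ and $\kappa=(1+5\eta)/(1-\eta)$. Let $u_j(S)$ be the projection of $x_j$ onto the orthogonal complement of $\mathrm{span}(X_S)$. The following lemma is proved in Appendix C.

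**Lemma 5.** *Let $I'\subseteq I$ with $|I'|\ge(1-\eta)|I|$. For at least $\eta|I'|/2$ indices $j\in I'$ there is a vector $\alpha^j$ supported on $I'$ such that, with $\tilde\alpha^j_l=\alpha^j_l\|X_j\|/\|X_l\|$,*
$$\|\alpha^j\|^2\le(1+O(\eta))\frac n{|I|},\qquad\|\tilde\alpha^j\|\le L^{1/\eta},\qquad\Big\|x_j-\sum_l\tilde\alpha^j_lx_l\Big\|\le\frac1L .$$
*Moreover, $\sum_j\langle\alpha^j,z\rangle^2=O(\log L)\|z\|^2$ for all $z$.*

**Step 1: Choice of targets.** For an index $j$ as in Lemma 5, put
$$N_j=\{l:|\alpha_l^j|+|\tilde\alpha^j_l|>k^{-\nu}\},\qquad\text{so that}\quad|N_j|\le k^{2\nu+o(1)} .$$
We choose $\lceil k^{1-3\nu}\rceil$ targets $j$ one at a time, removing $N_j\cup\{j\}$ from $I'$ after each choice. This removes $o(k)$ indices in total, and the sets $N_j$ are disjoint.

By the last part of Lemma 5, each new target can be chosen with $\sum_{j'\text{ earlier}}\langle\alpha^j,\alpha^{j'}\rangle^2\le1$. Hence any $J$ of the targets satisfy
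$$\sum_{j,j'}\langle\alpha^j,\alpha^{j'}\rangle^2\le3J .\tag{8}$$

Under the measure $Q_j$, index $l$ belongs to $S$ independently with probability
$$\mu_l=\sqrt{\pi^2+\kappa^2(\alpha^j_l)^2}\quad(l\in N_j),\qquad\mu_l=\pi\quad(l\notin N_j).$$
All of these probabilities are $o(1)$. Let $\ell_j$ be the likelihood ratio of $Q_j$ to sampling at density $\pi$. It depends only on $S\cap N_j$.

Define $D_mu_j=u_j(S\setminus m)-u_j(S\cup m)$ and $\mathrm{Inf}^j_m=\mathbb E_{Q_j}\|D_mu_j\|^2$. Pythagoras' theorem and differentiation of the product measure (Russo's formula) give
$$-\frac{d}{d\pi}\mathbb E_{Q_j}\|u_j(S)\|^2=\sum_m\frac{d\mu_m}{d\pi}\,\mathrm{Inf}^j_m\ge\pi\sum_m\mathrm{Inf}^j_m .$$
Since $\|u_j\|\le1$, some density in $[(1-\eta)\pi,\pi]$ has both $\mathrm{err}\to0$ and $\mathrm{avg}_j\sum_m\mathrm{Inf}^j_m\le L^{O(1)}$. We rename that density $\pi$.

Finally, keep each target independently with probability $k^{-5\nu}$, and let $\Omega$ be the union of the surviving sets $N_j$. By Markov's inequality we can fix $J\ge k^{1-9\nu}$ survivors such that
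$$\mathrm{avg}_j\sum_m\mathrm{Inf}^j_m\le L^{O(1)},\qquad\mathrm{avg}_j\sum_{m\in\Omega\setminus N_j}\mathrm{Inf}^j_m\le k^{-5\nu}L^{O(1)} .\tag{9}$$

**Step 2: A law of large numbers.** For a target $j$, let $\xi_l=\mathbf 1_{l\in S}$ and
$$U_l=\langle u_j(S\setminus l),x_l\rangle,\qquad Z_j=\sum_l\frac{\xi_l-\mu_l}{\mu_l}\,\tilde\alpha^j_l\,U_l .$$
We claim that, in probability under sampling at density $\pi$,
$$\frac1J\sum_j\ell_j\to1,\qquad\frac1J\sum_j\ell_jZ_j\to0 .\tag{10}$$
Split $Z_j=Z_j^{\rm in}+Z_j^{\rm out}$ according to whether $l\in N_j$.

Each $U_l$ is independent of $\xi_l$, and $Q_j[l\notin S]\ge1/2$. So inequality (A3) gives
$$\mathbb E_{Q_j}(Z_j^{\rm out})^2\le\frac{2k^{-2\nu}}{\pi}\,\mathbb E_{Q_j}\sum_{l\in I}\Big[\langle u_j(S),x_l\rangle^2+\sum_m\langle D_mu_j,x_l\rangle^2\Big].$$
The vector $u_j(S)$ is orthogonal to $X_S$, and $D_mu_j$ is orthogonal to $X_{S\setminus m}$. By Lemma 7 in Appendix E, the right side is at most $k^{-2\nu}L^{O(1)}(1+\sum_m\mathrm{Inf}_m^j)$. Thus (9) gives $\mathrm{avg}_j\,\mathbb E[\ell_j|Z_j^{\rm out}|]\to0$.

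For the other part, note that $\sum_{l\in N_j}|\tilde\alpha_l^j|/\mu_l\le k^{2\nu}$. Let $\bar Z_j$ be the average of $Z_j^{\rm in}$ over the coordinates in $\Omega\setminus N_j$. The Efron–Stein inequality (A2), applied to each $U_l$, gives
$$\mathbb E_{Q_j}|Z_j^{\rm in}-\bar Z_j|\le k^{2\nu}\Big(2\sum_{m\in\Omega\setminus N_j}\mathrm{Inf}^j_m\Big)^{1/2}.$$
By (9), the average of this over $j$ tends to zero.

Given $S\setminus\Omega$, the variables $\ell_j\bar Z_j$ are independent and centered, and $|\bar Z_j|\le k^{2\nu}$. Lemma 6 below gives $\mathbb E\,\ell_j^{1+\eta}\le k^{\eta(1-\epsilon/3)}$. So by (A4),
$$\mathbb E\Big|\frac1J\sum_j\ell_j\bar Z_j\Big|^{1+\eta}\le2k^{4\nu}\big(k^{1-\epsilon/3}/J\big)^\eta\to0 .$$
The same argument applies to the variables $\ell_j-1$. This proves (10).

**Step 3: Biasing the signs.** Put $w_l=\kappa\alpha^j_l(1-\mu_l)/\mu_l\in[-1,1]$. For $i\in S$ define
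$$\sigma^j_i=(1-\eta)\,w_i\,\varphi_i(S\setminus i)+2H_{ij}\mathbf 1_{i\in N_j\setminus j},$$
where the first term is zero for $i\notin I$. Since $2|H_{ij}|\le\eta$, we have $\|\sigma^j\|_\infty\le1$. Also $\|\sigma^j\|\le L^{O(1)}$.

Drawing $S$ from $Q_j$, and then independent signs with mean $\sigma^j$, has likelihood ratio
$$\mathcal L_j=\ell_j\prod_{i\in S}(1+\sigma_i^js_i).$$
Appendix D proves the following bound, which is where the sample size enters.

**Lemma 6.** $\ \mathbb E\,\ell_j^{1+\eta}\le\mathbb E\,\mathcal L_j^{1+\eta}\le k^{\eta(1-\epsilon/3)}$.

Let $S$ be good. The formula for a single regression coefficient gives $a_{ji}\,\varphi_i(S\setminus i)=U_i\|X_j\|/\|X_i\|$. Therefore
$$\sum_{i\in S}a_{ji}w_i\varphi_i(S\setminus i)=\kappa\Big(Z_j+\sum_{l\notin S}\tilde\alpha^j_lU_l\Big)=\kappa\big(Z_j+\|u_j(S)\|^2+O(1/L)\big).$$
The last step uses Lemma 5 and $u_j(S)\perp X_S$.

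We also have the identity $\sum_{i\in S}a_{ji}H_{ij}=1-\|u_j(S)\|^2$. Let $G_j$ be the norm of $(H_{ij})$ over $i\in S\setminus(N_j\cup j)$, so that $\mathbb E_{Q_j}G_j^2=O(1)$. By Lemma 1,
$$\sum_{i\in S\cap N_j\setminus j}a_{ji}H_{ij}\ge1-\|u_j(S)\|^2-\eta-o(1)G_j-\xi_j .$$
Combining the last two displays, with $(1-\eta)\kappa=1+5\eta\le2$, gives
$$\langle a_j,\sigma^j\rangle\ge1+3\eta+(1+5\eta)Z_j-o(1)(1+G_j)-2\xi_j .$$
By (10), with probability $1-o(1)$,
$$\sum_j\ell_j\langle a_j,\sigma^j\rangle\ge(1+2\eta)J,\qquad\sum_j\ell_j=(1+o(1))J .$$
Let $\mathcal J=\{j:\langle a_j,\sigma^j\rangle\ge1+\eta\}$. Since $|\langle a_j,\sigma^j\rangle|\le L^{O(1)}$, it follows that
$$\Lambda:=\sum_{j\in\mathcal J}\ell_j\ge JL^{-O(1)} .\tag{11}$$

**Step 4: The second moment.** Put $K=k^{1-\epsilon/4}$, and let $\mathbb E_s$ denote expectation over uniform signs given $S$. With probability $1-o(1)$,
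$$\sum_j\mathbb E_s[\mathcal L_j;\mathcal L_j>K]\le Jk^{-\eta\epsilon/13},\qquad\sum_{j,j'}\sqrt{\ell_j\ell_{j'}}\,\langle\sigma^j,\sigma^{j'}\rangle^2\le JL^{O(1)} .\tag{12}$$
The first bound follows from Lemma 6 and Markov's inequality.

For the second, write $\sigma^j=\Phi\alpha^j+\chi^j$. Here $\Phi$ is the diagonal matrix with entries $(1+5\eta)\pi^{-1}(1-\pi)\,\xi_i\,\varphi_i(S\setminus i)$, which does not depend on $j$. The remainder $\chi^j$ is supported on $N_j$. Both $\|\Phi\|$ and $\|\chi^j\|$ are at most $L^{O(1)}$. The second sum in (12) is the squared Frobenius norm of
$$\sum_j\sqrt{\ell_j}\,\sigma^j\sigma^{j\top}\preceq2\Phi\Big(\sum_j\sqrt{\ell_j}\,\alpha^j\alpha^{j\top}\Big)\Phi+2\sum_j\sqrt{\ell_j}\,\chi^j\chi^{j\top}.$$
Its expectation is at most $JL^{O(1)}$, by (8), the disjointness of the $N_j$, and $\mathbb E\sqrt{\ell_j\ell_{j'}}\le1$. Markov's inequality gives the bound.

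Fix a good $S$ satisfying (11) and (12), and let $\Xi=\sum_{j\in\mathcal J}\mathcal L_j\mathbf 1_{\mathcal L_j\le K}$. For $j\in\mathcal J$, under signs with mean $\sigma^j$, the variable $\langle a_j,s\rangle$ has mean at least $1+\eta$ and variance at most $4$. By Cantelli's inequality it exceeds $1$ with probability at least $\eta^2/5$. Hence
$$\mathbb E_s[\Xi;\text{not admissible}]\ge\eta^2\Lambda/6 .$$

Now expand $\mathbb E_s\Xi^2$. A pair with $\langle\sigma^j,\sigma^{j'}\rangle\le1/2$ contributes at most
$$\ell_j\ell_{j'}\prod_i(1+\sigma_i^j\sigma_i^{j'})\le2\ell_j\ell_{j'} .$$
Any other pair contributes at most
$$K\min\{\ell_j,\ell_{j'}\}\le4K\sqrt{\ell_j\ell_{j'}}\,\langle\sigma^j,\sigma^{j'}\rangle^2 .$$
Since $J\ge k^{1-9\nu}$, we get $\mathbb E_s\Xi^2\le2\Lambda^2+KJL^{O(1)}\le3\Lambda^2$.

By Cauchy–Schwarz, at least a fraction $\eta^4/108$ of the sign vectors on $S$ are not admissible. This contradicts the goodness of $S$, and proves Lemma 4 and Theorem 1. ∎

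## 4 Proof of Theorem 2

We may take $n=\lfloor(2-\epsilon)k\log p\rfloor$. Let $\mu=\max_{i\ne j}|\langle X_i,X_j\rangle|$ and $t=\max\{\sqrt{2\mu},\log^{-2}p\}$, so that $t=o(\log^{-3/2}p)$. The Gram matrix of any $M$ columns has norm at most $1+M\mu$. Hence, for every $z$,
$$\#\{j:|\langle X_j,z\rangle|>t\|z\|\}\le2/t^2 .\tag{13}$$

Let $\Pi$ be the orthogonal projection onto the row space of $X$, and put $b_i=p\Pi_{ii}/n$. The average of the $b_i$ is at most $1$. When $X_S$ has full rank and $i\in S$, the vector $(a_{ji})_j$ lies in the row space and has $i$th entry $1$. Thus
$$\sum_ja_{ji}^2\ge1/\Pi_{ii}\ge(p/n)(2-b_i)_+ .$$
By the law of large numbers, with probability $1-o(1)$ we have $\sum_{i\in S}(2-b_i)_+\ge(1-o(1))k$.

Fix such an $S$ with $X_S^{\top}X_S\succeq\lambda\,\mathrm{Id}$. Then $\mathrm{avg}_j\|a_j\|^2\ge(1-o(1))k/n$. Also $a_j=D^{\top}X_j$, where $D=X_S(X_S^{\top}X_S)^{-1}$ has norm at most $\lambda^{-1/2}$. So the $\|a_j\|$ are bounded, and $\Omega(p/\log p)$ indices satisfy
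$$\|a_j\|^{-2}\le(2-\epsilon/2)\log p .$$
Apply (13) to the columns of $D$ and to the vectors $Da_j$. A greedy choice gives $J=p^{1-o(1)}$ of these indices with $\|a_j\|_\infty=O(t)$, and with $|\langle a_j,a_{j'}\rangle|=O(t)\|a_j\|$ whenever $j$ was chosen before $j'$.

Put $\tau^2=(2-\epsilon/4)\log p$ and $\sigma^j=\tau a_j/\|a_j\|$. Then $\|\sigma^j\|_\infty=o(1)$, and $\langle\sigma^j,\sigma^{j'}\rangle=o(1)$ for $j\ne j'$. Let $\mathcal L_j=\prod_i(1+\sigma^j_is_i)$.

Under signs with mean $\sigma^j$, the variable $\langle a_j,s\rangle/\|a_j\|$ has mean $\tau$ and variance at most $1$. The variable $\log\mathcal L_j$ has mean $(1+o(1))\tau^2/2$ and variance $O(\tau^2)$. So the event
$$A_j=\{\langle a_j,s\rangle>1,\ \mathcal L_j\le p^{1-\epsilon/9}\}$$
has probability $1-o(1)$ under these signs.

For uniform signs, $\Xi=J^{-1}\sum_j\mathcal L_j\mathbf 1_{A_j}$ therefore satisfies $\mathbb E_s\Xi\to1$ and $\mathbb E_s\Xi^2\le1+o(1)+p^{1-\epsilon/9}/J\to1$. Hence some $A_j$ occurs with probability $1-o(1)$. ∎

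## 5 Discussion

The sparsified ensembles of [12] were shown there to match one particular dense ensemble. Theorem 1 shows that for $\log k\sim\log p$ and $p\ge k\log^2k$ they match the best matrix of any kind. For polynomial sparsity, the logarithmic factor in the Lasso's sample size cannot be removed by a better design or by a higher signal-to-noise ratio.

Three questions are not settled here. First, for $k=p^\zeta$ and unrestricted matrices, the constant is determined only to within the factor $1/\zeta$. Second, Theorem 1(a) bounds the error probability away from zero, which is what the notion of efficiency in [12] requires, but does not show that it tends to one. Third, Lemma 3 discards columns, and so we do not treat $p<k\log^2k$. The results concern the support of the Lasso solution itself, and do not apply to procedures that threshold it afterwards.

## Appendix A: Standard probability bounds

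**(A1)** If $\|\sigma\|_\infty\le1/2$ and $s$ is a uniform sign vector, then for every $a$,
$$\mathbb P[\langle a,s\rangle\ge\langle a,\sigma\rangle]\ge e^{-\|\sigma\|^2}/144 .$$
To see this, let $Q$ be the product law with mean $\sigma$. Under $Q$, the variable $Z=\langle a,s-\sigma\rangle$ is centered and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality then gives $Q[Z\ge0]\ge1/12$. The likelihood ratio of $Q$ has second moment $\prod_i(1+\sigma_i^2)\le e^{\|\sigma\|^2}$, and Cauchy–Schwarz finishes the proof.

*Proof of Lemma 1.* If $|a_{mi}|>1$, then for any choice of the other signs, one choice of $s_i$ is not admissible. This proves the first bound. Choose $C_k\to\infty$ with $e^{-C_k^2}/144>\delta_k$. By (A1), $|\langle a_m,\sigma\rangle|\le1$ whenever $\|\sigma\|_\infty\le1/2$ and $\|\sigma\|\le C_k$. Take $\sigma=a_m/(2\|a_m\|)$ for the second bound, and $\sigma=g/\max\{2\|g\|_\infty,\|g\|/C_k\}$ for the third. ∎

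For a function $F$ of independent bits $\xi_m$, let $D_mF$ be the difference between its values at $\xi_m=0$ and $\xi_m=1$.

**(A2)** (Efron–Stein.) $\mathrm{var}\,F\le\sum_m\mathbb E(D_mF)^2$. The same holds conditionally on any subset of the bits, with the sum taken over the others.

**(A3)** Let $\bar\xi_l$ be $\xi_l$ standardized to mean $0$ and variance $1$. If each $F_l$ does not depend on $\xi_l$, then
$$\mathbb E\Big(\sum_l\bar\xi_lF_l\Big)^2\le\sum_l\mathbb EF_l^2+\sum_{l\ne m}\mathbb E(D_mF_l)^2 .$$
Indeed, the cross term for $l\ne m$ equals $\sqrt{\mathrm{var}\,\xi_l\,\mathrm{var}\,\xi_m}\;\mathbb E[D_mF_l\,D_lF_m]$. This is a form of the discrete Skorokhod isometry [13].

**(A4)** (von Bahr–Esseen [3].) For independent centered $Z_j$ and $1\le q\le2$, we have $\mathbb E|\sum_jZ_j|^q\le2\sum_j\mathbb E|Z_j|^q$.

**(A5)** (Matrix Bernstein [16].) For independent centered symmetric $n\times n$ matrices with $\|Z_l\|\le b$ and $\|\sum_l\mathbb EZ_l^2\|\le v$,
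$$\mathbb P\Big[\Big\|\sum_lZ_l\Big\|\ge t\Big]\le2n\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

## Appendix B: Convex optimality conditions

We recall why admissibility is necessary; compare [15, 17]. Suppose that a Lasso solution has signed support $(S,s)$. Then $z=(Y-X\widehat\beta)/(n\rho)$ satisfies $X_S^{\top}z=s$ and $\|X^{\top}z\|_\infty\le1$.

If $X_Sv=0$ for some $v\ne0$, then $\langle s,v\rangle=0$. A small step along $v$ gives another solution, so the solution is not unique.

Otherwise, let $\Pi_S^\perp$ be the projection onto the orthogonal complement of $\mathrm{span}(X_S)$. Then
$$\langle X_m,z\rangle=\langle a_m,s\rangle+\langle X_m,\Pi_S^\perp W\rangle/(n\rho).$$
If $|\langle a_m,s\rangle|>1$, success for any $\rho$ requires the second term to be non-zero and opposite in sign to the first. By symmetry of $W$, this has probability at most $1/2$.

## Appendix C: Proof of Lemma 5

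Let $M=\eta^{-1}\log L$ and $\tau_l=\log\|X_l\|$. For $t\in\eta\mathbb Z$ and $l\in I'$, define
$$\omega_l(t)=\mathbf 1_{t\ge\tau_l}\,e^{\min\{t-\tau_l,\,M\}},\qquad A(t)=\mathrm{Id}+\sum_{l\in I'}\omega_l(t)^2x_lx_l^{\top},$$
and put $z_l(t)=\omega_l(t)^2x_l^{\top}A(t)^{-1}x_l$. The matrix $A(t)$ increases with $t$. By concavity of $\log\det$,
$$\log\det A(t)-\log\det A(t-\eta)\ge(1-e^{-2\eta})\sum_{l:\ \eta\le t-\tau_l\le M}z_l(t).$$
The total increase of $\log\det A$ is at most $n\log(1+e^{2M}|I'|/n)\le(1+\eta)2Mn$.

Each $j$ has at least $(1-\eta)M/\eta-1$ grid points with $\log L\le t-\tau_j\le M$. Let $t_j$ minimize $z_j(t)$ among them. Summing over $t$ gives $\sum_jz_j(t_j)\le(1+O(\eta))n$. By Markov's inequality, at least $\eta|I'|/2$ indices satisfy $z_j(t_j)\le(1+O(\eta))n/|I|$.

For such a $j$, evaluate everything at $t=t_j$ and put
$$v_l=\omega_l\omega_j\,x_l^{\top}A^{-1}x_j,\qquad v_0=\omega_jA^{-1}x_j .$$
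Then
$$\omega_jx_j=\sum_l\omega_lv_lx_l+v_0,\qquad\sum_lv_l^2+\|v_0\|^2=z_j(t_j)\le1 .$$
Set $\tilde\alpha^j_l=\omega_lv_l/\omega_j$. Since $\omega_j\ge L$ and $\omega_l\le L^{1/\eta}$, the second and third bounds of the lemma hold.

The corresponding $\alpha^j_l$ equals $d_l(t_j)v_l$, where $d_l(t)=\omega_l(t)e^{\tau_l-t}\in[0,1]$. This gives the first bound.

For each $t$, the matrix $(\omega_l\omega_jx_l^{\top}A^{-1}x_j)_{j,l}$ has norm at most $1$. Therefore
$$\sum_j\langle\alpha^j,z\rangle^2\le\sum_lz_l^2\sum_td_l(t)^2=O(\log L)\|z\|^2$$
for every vector $z$. ∎

## Appendix D: Proof of Lemma 6

Let $\psi(x)=\frac12[(1+x)^{1+\eta}+(1-x)^{1+\eta}]$. This function is even and convex, with $1\le\psi(x)\le1+x^2$ on $[-1,1]$. We have
$$\mathbb E\,\mathcal L_j^{1+\eta}=\mathbb E\Big[\ell_j^{1+\eta}\prod_{i\in S}\psi(\sigma^j_i)\Big],$$
which gives the first inequality.

By convexity, $\psi(\sigma_l^j)\le\psi(w_l)+4H_{lj}^2/\eta$, and this bound does not depend on $S$. Hence
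$$\mathbb E\,\mathcal L_j^{1+\eta}\le\prod_l\big(E_l+4\pi^{-\eta}\mu_lH_{lj}^2/\eta\big),$$
where
$$E_l=(1-\pi)^{-\eta}(1-\mu_l)^{1+\eta}+\pi^{-\eta}\mu_l^{1+\eta}\psi(w_l).$$
Since $\mu_l\le\pi+\kappa|\alpha_l^j|$, Cauchy–Schwarz and (1) give $\sum_l\mu_lH_{lj}^2=O(\sqrt L)$. So the terms involving $H$ sum to $o(L)$.

For $l\notin N_j$ we have $w_l=o(1)$, and so
$$E_l-1=\pi(\psi(w_l)-1)\le(1+o(1))\,\eta(1+\eta)\,\frac{\kappa^2(\alpha^j_l)^2}{2\pi}.\tag{14}$$

For $l\in N_j$, write $\kappa|\alpha^j_l|=\pi\sinh q$. Then $\mu_l=\pi\cosh q$ and $|w_l|\le\tanh q$. Using $(1-x)^{1+\eta}\le1-(1+\eta)x+\eta x^2$ with $x=(\mu_l-\pi)/(1-\pi)$, we get
$$E_l-1\le\pi\big[\cosh((1+\eta)q)-1-(1+\eta)(\cosh q-1)\big]+\kappa^2(\alpha^j_l)^2 .$$
The bracket is at most $\frac12\eta(1+\eta)\sinh^2q$. This follows by comparing power series, since $(1+\eta)^{2m-1}-1\le\eta\,4^{m-1}$ for $m\ge1$ and $\eta\le1/4$. As $\pi=o(1)$, (14) holds for these $l$ too.

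By Lemma 5 and (1),
$$\|\alpha^j\|^2/\pi\le(1+O(\eta))\,n/k\le(1+O(\eta))(2-\epsilon)L .$$
Summing (14) over $l$ gives $\log\mathbb E\,\mathcal L_j^{1+\eta}\le\eta(1-\epsilon/3)L$ for small $\eta$ and large $k$. ∎

## Appendix E: Singular values of residual columns

The following bound, stated in the setting of Lemma 4, is of the kind used for Nyström approximation [1].

**Lemma 7.** *Suppose each $l\in I$ belongs to $S$ independently with probability at least $\pi$. With probability at least $1-k^{-10}$, every $z$ orthogonal to $X_S$ satisfies*
$$\sum_{l\in I}\langle z,x_l\rangle^2\le L^3\|z\|^2 .$$

*Proof.* The event is increasing in $S$, so we may assume that all the probabilities equal $\pi$. Let $\Sigma=\sum_{l\in I}x_lx_l^{\top}$ and $v_l=(\Sigma+L^3\,\mathrm{Id})^{-1/2}x_l$. Then $\|v_l\|^2\le L^{-3}$ and $\sum_lv_lv_l^{\top}\preceq\mathrm{Id}$.

By (A5), $\|\sum_l(\xi_l-\pi)v_lv_l^{\top}\|\le\pi/2$, except with probability $2n\exp(-3\pi L^3/28)\le k^{-10}$. For $z\perp X_S$ this gives $z^{\top}\Sigma z\le\frac12z^{\top}(\Sigma+L^3\,\mathrm{Id})z$, which is the claim. ∎

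Under $Q_j$, the same conclusion holds for $S\setminus m$ with failure probability at most $2k^{-10}$, by conditioning on $m\notin S$. These exceptional events contribute $o(1)$ to the sums in Step 2 of Section 3.4, which have at most $k^3$ terms bounded by $1$.
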